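\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}

\title[Divergence of the perturbation series of an $M/M/1$ queue]{Exact divergence rate of the perturbation series of an $\mathbf{M/M/1}$ queue with a polynomial Ornstein-Uhlenbeck service rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fricker, Guillemin and Robert expanded in powers of $\eps$ the stationary distribution of an $M/M/1$ queue served at rate $\mu(1-\eps X(t))$, suitably truncated, where $(X(t))$ is an Ornstein-Uhlenbeck process. They suggested extending the method to rates $\mu(1-\eps p(X(t)))$ with $p$ a polynomial. We show that the resulting series has a positive radius of convergence if and only if the degree $d$ of $p$ is at most two. For every real polynomial of degree $d\geq 3$ and every load $0<\rho<1$, the coefficients $P^{(n)}$ of the queue length distribution satisfy $\limsup_n \|P^{(n)}\|_1^{1/n}/n^{d/2-1}=K$, where $K>0$ is explicit and does not depend on the arrival rate. For $d\geq3$ we also prove that the series of the mean queue length and of the probability of an empty queue diverge, with the same power of $n$, for all loads outside a set of zero logarithmic capacity.
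\end{abstract}

\maketitle

\section{Introduction}
The system studied in this paper is an $M/M/1$ queue with arrival rate $\lambda$, whose server is modulated by an independent stationary Ornstein-Uhlenbeck process
$$
dX(t)=-\alpha(X(t)-m)\,dt+\sigma\, dW(t).
$$
Here $\alpha,\sigma>0$, $m\in\R$ and $(W(t))$ is a standard Brownian motion. We fix $\mu>\lambda>0$, set $\rho=\lambda/\mu$, and let $p$ be a real polynomial of degree $d\geq1$ with leading coefficient $p_d$. The number of customers $L(t)$ increases by one at rate $\lambda$ and, when positive, decreases by one at rate $\mu\phi_\eps(X(t))$, where $\eps\geq0$ and
\begin{equation}\label{phi}
\phi_\eps(x)=1-\big(((\eps p(x))\wedge a)\vee(-b)\big),\qquad 0<a<1-\rho,\quad 0<b\leq\infty .
\end{equation}
The truncation keeps the queue stable. It has no effect when $p\leq0$ and $b=\infty$, so that the service rate $\mu(1+\eps X(t)^4)$ is a special case.

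With $p(x)=x$, this is the model of Fricker, Guillemin and Robert~\cite{FGR} for elastic traffic sharing a link with unresponsive flows. They remove the truncation, expand the solution of the equilibrium equations in powers of $\eps$, and study the radius of convergence of the series. Summing its tail then gives an error bound for the reduced service rate approximation. In their concluding remarks, they propose the same approach for other perturbation functions and observe that the coefficients remain computable when $p$ is a polynomial.

Our objective is to determine how far this programme can be carried. For every $p$, the stationary distribution $P_\eps$ of $L(t)$ has an asymptotic expansion $\sum_n\eps^nP^{(n)}$ in $\ell^1(\N)$, whose coefficients are those produced by the method of~\cite{FGR}. We show that the series converges for small $\eps$ when $d\leq2$, and that for $d\geq3$
\begin{equation}\label{defK}
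\limsup_{n\to\infty}\frac{\|P^{(n)}\|_1^{1/n}}{n^{\beta}}=K\stackrel{\text{def.}}{=}
\frac{\mu|p_d|}{\alpha}\left(\frac{2\sigma^2}{\alpha}\right)^{d/2}\left(\frac{\beta}{eI}\right)^{\beta},
\end{equation}
where
$$
\beta=\frac d2-1,\qquad I=\int_\R(\cosh t)^{-d/\beta}\,dt .
$$
The radius of convergence is thus zero from degree three on, however light the load and however fast the environment. For the rate $\mu(1+\eps X(t)^4)$, the coefficients reach the size $n!\,(3\mu\sigma^4/\alpha^3)^ne^{o(n)}$ for infinitely many $n$.

The main difficulty is the lower bound. The coefficient $P^{(n)}$ is a sum of products of non-commuting operators which do not preserve positivity, and cancellations have to be excluded. We write the formal solution as a sum of geometric modes, with ratios $\rho=r_0>r_1>\cdots$ at $\eps=0$. A Liouville theorem shows that the generating function of $P^{(n)}$ grows at the same rate in the unit disk as near the poles $1/r_k$, which lie outside it. The modes can therefore be examined one at a time. Infinitely many of them are present, each of large index gives the lower bound $(1-r_k)K$, and $r_k\to0$. This is why the arrival rate disappears from Equation~\eqref{defK}.

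Perturbation expansions of queues have been studied in several settings. Antunes et al.~\cite{AFGR} compute two orders of the expansion of the mean busy period for a bounded perturbation of the service rate. Altman et al.~\cite{AAN} and Heidergott and Hordijk~\cite{HH} give sufficient conditions for the stationary distribution of a perturbed Markov chain to have a convergent expansion. We know of no earlier lower bound on the growth of the coefficients for the present model. Factorial divergence is, on the other hand, classical for the eigenvalues of anharmonic oscillators. It was quantified by Bender and Wu~\cite{BW}, whose formula was proved by Harrell and Simon~\cite{HS}; see Jentschura et al.~\cite{JSZ} for monomials of arbitrary degree. The number $K/\mu$ is the Bender-Wu constant in our units, and we claim no novelty for it as a growth rate of eigenvalues. We prove the bound that we need, since it must cover arbitrary polynomials and all high levels. The decomposition into modes is a formal version of the spectral expansion method (see Mitrani and Chakka~\cite{MC}). Potential theory has been used to propagate divergence in a parameter by P\'erez-Marco~\cite{PM}, in small divisor problems.

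The plan is the following. Section~\ref{formal} defines the series and relates it to the queue. Section~\ref{OU} collects estimates on the perturbed Ornstein-Uhlenbeck operator, and Section~\ref{modes} introduces the geometric modes. The main results are stated and proved in Section~\ref{large}, and Section~\ref{conclusion} discusses their scope. One technical proof is deferred to the Appendix.

\section{Fundamental recursion}\label{formal}

\subsection{Notation and formal solution}
Let $H=\frac{\sigma^2}{2}\partial_x^2-\alpha(x-m)\partial_x$ and $y=\sqrt{2\alpha}\,(x-m)/\sigma$. Let $(h_k,k\geq0)$ be the Hermite polynomials in $y$ which are orthonormal for the law of $X(0)$. Then $h_0=1$ and
\begin{equation}\label{hermite}
Hh_k=-\alpha kh_k,\qquad yh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}.
\end{equation}
Multiplication by $p$ has the symmetric matrix $J(k,k')=\E[(ph_kh_{k'})(X(0))]$, which vanishes for $|k-k'|>d$. A \emph{path} of length $n$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_n)$ in $\N$ with steps of modulus at most $d$. We put $J(\gamma)=\prod_{i<n}J(\gamma_i,\gamma_{i+1})$. The letters $c$ and $C$ denote positive constants independent of $n$, which may change from line to line.

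For a sequence $v=(v_j,j\geq1)$, with the convention $v_0=0$, define
$$
(Dv)_j=\mu(v_j-v_{j+1}),\qquad (Av)_j=\lambda v_{j-1}-(\lambda+\mu)v_j+\mu v_{j+1},
$$
and $\|v\|_{(s)}=\sup_j|v_j|s^{-j}$. The function
$$
\chi(z)=\lambda/z+\mu z-\lambda-\mu
$$
is negative on $(\rho,1)$. The two shifts in $A$ have norms at most $1/s$ and $s$. Hence, for $\rho<s<1$, we have $\|e^{tA}\|_{(s)}\leq e^{t\chi(s)}$ and
\begin{equation}\label{Gk}
G_k\stackrel{\text{def.}}{=}(\alpha k-A)^{-1}=\int_0^\infty e^{-\alpha kt}e^{tA}\,dt,\qquad \|G_k\|_{(s)}\leq\frac1{\alpha k-\chi(s)}.
\end{equation}

We work with the conditional tails $q_j(x)$, which stand for $\P(L(0)\geq j\mid X(0)=x)$. Once the truncation is removed, the equilibrium equations read
\begin{equation}\label{system}
Hq_j+\lambda(q_{j-1}-q_j)-\mu(1-\eps p)(q_j-q_{j+1})=0\quad(j\geq1),\qquad q_0=1.
\end{equation}
The unknown of~\cite{FGR} is $g_j=\rho^{-j}(q_j-q_{j+1})$, taken in the Hilbert space with squared norm $\|g\|^2=\sum_j\rho^j\E[g_j(X(0))^2]$.

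Substituting $q=\sum_n\eps^nq^{(n)}$ gives $q^{(0)}=\pi\stackrel{\text{def.}}{=}(\rho^j,j\geq1)$ and $(H+A)q^{(n)}=-pDq^{(n-1)}$. By Equation~\eqref{Gk}, there is exactly one solution $q^{(n)}=\sum_kq^{(n,k)}h_k$ whose components decay geometrically in $j$. It is given by
\begin{equation}\label{rec}
q^{(n,k)}=\sum_{k'}J(k,k')\,G_kD\,q^{(n-1,k')},
\end{equation}
and $q^{(n,k)}=0$ for $k>dn$. Its average over the environment is
\begin{equation}\label{Qn}
Q^{(n)}\stackrel{\text{def.}}{=}q^{(n,0)}=\sum_{\gamma:\,\gamma_0=\gamma_n=0}J(\gamma)\,G_{\gamma_0}D\,G_{\gamma_1}D\cdots G_{\gamma_{n-1}}D\,\pi .
\end{equation}
Finally, we set $P^{(n)}_j=Q^{(n)}_j-Q^{(n)}_{j+1}$ for $j\geq0$, with $Q^{(0)}_0=1$ and $Q^{(n)}_0=0$ for $n\geq1$. These coefficients do not depend on $a$ or $b$.

\subsection{Relation to the stationary distribution}
The formal coefficients are the Taylor coefficients of the actual queue.

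\begin{proposition}\label{taylor}
For every $n$, $\|P_\eps-\sum_{i\leq n}\eps^iP^{(i)}\|_1=O(\eps^{n+1})$ as $\eps\downarrow0$.
\end{proposition}

\begin{proof}
Consider the stationary queue on the whole time axis. Put $Z_j(t)=\P(L(t)\geq j\mid X)$ and $f(t)=1-\phi_\eps(X(t))$, and fix $s\in(\rho/(1-a),1)$. Comparison with the queue served at rate $\mu(1-a)$ gives $\|Z(t)\|_{(s)}\leq1$. Given $X$, the forward equations are $(Z-\pi)'=A(Z-\pi)+fDZ$, so that
$$
Z(t)=\pi+\int_0^\infty f(t-r)\,e^{rA}DZ(t-r)\,dr .
$$
Iterate this identity $n+1$ times at $t=0$ and take expectations. By H\"older's inequality, the remainder has norm at most $(2\mu/|\chi(s)|)^{n+1}\E|f(0)|^{n+1}$. This is $O(\eps^{n+1})$ because $|f|\leq\eps|p(X)|$.

The difference $f-\eps p(X)$ vanishes unless $\eps|p(X)|>a\wedge b$, so its moments are smaller than any power of $\eps$. We may therefore replace $f$ with $\eps p(X)$ in the other terms. By the Markov property,
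$$
\E\prod_{l=1}^ip\big(X(-t_1-\cdots-t_l)\big)=\sum_{\gamma:\,\gamma_0=\gamma_i=0}J(\gamma)\,e^{-\alpha(\gamma_0t_1+\cdots+\gamma_{i-1}t_i)} .
$$
Integrating against $e^{t_1A}D\cdots e^{t_iA}D\pi$ yields $Q^{(i)}$. Since $\|v\|_1\leq C\|v\|_{(s)}$, the result follows.
\end{proof}

\section{Some results on the perturbed Ornstein-Uhlenbeck operator}\label{OU}

Replacing $p$ with $-p$ multiplies $Q^{(n)}$ by $(-1)^n$, and replacing $y$ with $-y$ leaves $Q^{(n)}$ unchanged. We may thus assume from now on that, in the variable $y$, the even part and the odd part of $p$ each vanish or have a positive leading coefficient. The coefficient of $y^d$ is then
$$
c_p=|p_d|\big(\sigma^2/(2\alpha)\big)^{d/2}.
$$
Call an integer $i$ a \emph{major} step if $|i|\leq d$ and $i\equiv d \pmod 2$. Put $\omega_i=\binom{d}{(d+i)/2}$ for a major step and $\omega_i=0$ otherwise, so that $\sum_i\omega_ie^{i\varphi}=(2\cosh\varphi)^d$.

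\begin{lemma}\label{lemJ}
For each $i$, either $J(k,k+i)=0$ for all $k$, or $J(k,k+i)=k^{d_i/2}F_i(1/k)$ for large $k$, where $0\leq d_i\leq d$, $F_i$ is analytic near $0$ and $F_i(0)>0$. Moreover $J(k,k+i)/k^{d/2}\to c_p\omega_i$, and $J(k,k+d)>0$ for all $k$.
\end{lemma}

\begin{proof}
By Equation~\eqref{hermite}, the entry $(k,k+i)$ of multiplication by $y^l$ is a sum over the nearest neighbour walks of length $l$ from $k$ to $k+i$. It vanishes unless $|i|\leq l$ and $i\equiv l\pmod 2$. In that case it equals, for large $k$, $k^{l/2}$ times an analytic function of $1/k$ with value $\binom{l}{(l+i)/2}$ at $0$. Thus $J(k,k+i)$ either vanishes or is dominated by the highest monomial of $p$ having the parity of $i$. Only $y^d$ contributes to $J(k,k+d)$.
\end{proof}

In the rest of this section $d\geq3$, so that $\beta\geq1/2$. Put $K_d=2^d(\beta/(eI))^\beta$, and note that $K=\mu c_pK_d/\alpha$.

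\begin{lemma}\label{lempath}
Let $T$ be a nonnegative matrix on $\N$ with $T(k,k')=0$ for $|k-k'|>d$, such that $T(k,k+i)/k^\beta\to\vartheta\omega_i$ for all $i$ and some $\vartheta>0$. Then, for all $k$ and $k'$,
$$
\limsup_{n\to\infty}T^n(k,k')^{1/n}/n^\beta\leq\vartheta K_d .
$$
If $T$ is also symmetric and $T(l,l+d)>0$ for all $l\geq k$, then $T^n(k,k)^{1/n}/n^\beta\to\vartheta K_d$ along the even integers.
\end{lemma}

\begin{proof}
We may take $\vartheta=1$. The proof is an exponential change of measure, as for large deviations of random walks. Fix $M>0$, let $I_M=\int_{-M}^M(\cosh t)^{-d/\beta}dt$ and $\kappa_M=2^d(\beta/(eI_M))^\beta$. Let $\varphi$ solve $\varphi'=-I_M(\cosh\varphi)^{d/\beta}$ with $\varphi(0)=M$. Then $\varphi(1/2)=0$ and $\varphi(1)=-M$. The function $\bar\gamma=\beta/|\varphi'|$ satisfies, on $[0,1]$,
\begin{equation}\label{profile}
\bar\gamma'=d\tanh\varphi,\qquad(\bar\gamma/e)^\beta(2\cosh\varphi)^d=\kappa_M .
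\end{equation}
Put $\varphi_i=\varphi(i/n)$ and $\Delta_i=\varphi_i-\varphi_{i+1}$, so that $\beta/\Delta_i\sim n\bar\gamma(i/n)$ uniformly in $i<n$. We use the inequality
\begin{equation}\label{tangent}
x^\beta\leq\big(\beta/(e\Delta_i)\big)^\beta e^{\Delta_ix}\qquad(x\geq0),
\end{equation}
which is an equality at $x=\beta/\Delta_i$, and the identity
\begin{equation}\label{abel}
\sum_{i<r}\Delta_i\gamma_i=\varphi_0\gamma_0-\varphi_r\gamma_r+\sum_{i<r}\varphi_{i+1}(\gamma_{i+1}-\gamma_i).
\end{equation}

\emph{Upper bound.} Given $\eta>0$, there is $l_0$ such that $T(l,l+j)\leq(\omega_j+\eta)(l+l_0)^\beta$ for all $l$ and $j$. Apply~\eqref{tangent} with $x=\gamma_i+l_0$, use~\eqref{abel}, and sum freely over the steps. By~\eqref{profile}, we get
\begin{align*}
T^n(k,k')&\leq e^{M(k+k'+2l_0)}\prod_{i<n}\Big(\frac{\beta}{e\Delta_i}\Big)^\beta\sum_{|j|\leq d}(\omega_j+\eta)e^{j\varphi_{i+1}}\\
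&\leq\big((1+(2d+1)\eta)\kappa_Mn^\beta\big)^ne^{o(n)} .
\end{align*}
It remains to let $\eta\to0$ and $M\to\infty$.

\emph{Lower bound.} Write a large integer $r$ as $l+n/2$, with $n$ even and $dl=n\bar\gamma(0)+O(1)$. Starting from $k$, take $l$ steps equal to $d$. Their weight is at least $c^l\,l!^\beta$, with $c$ independent of $M$, and they lead to $\gamma_0=n\bar\gamma(0)+O(1)$. Continue with $n/2$ independent random steps, where $\gamma_{i+1}-\gamma_i=j$ with probability $\omega_je^{j\varphi_{i+1}}/(2\cosh\varphi_{i+1})^d$. This step has mean $d\tanh\varphi_{i+1}$. By~\eqref{profile} and Kolmogorov's inequality, $|\gamma_i-n\bar\gamma(i/n)|\leq n^{2/3}$ for all $i\leq n/2$, with probability tending to one.

Along such a path, \eqref{tangent} at $x=\gamma_i$ is an equality up to a factor $1+o(1)$, uniformly in $i$. Since $\varphi_0\gamma_0\geq0$ and $\varphi_{n/2}=0$, Equation~\eqref{abel} shows that $\prod_{i<n/2}T(\gamma_i,\gamma_{i+1})$ is at least the probability of the path times $(\kappa_Mn^\beta)^{n/2}e^{o(n)}$. Hence
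$$
\sum_{k'}T^r(k,k')\geq c^l\,l!^\beta(\kappa_Mn^\beta)^{n/2}e^{o(n)} .
$$
By symmetry, $T^{2r}(k,k)=\sum_{k'}T^r(k,k')^2\geq(\sum_{k'}T^r(k,k'))^2/(2dr+1)$. With $\zeta=\lim l/r$, this gives
$$
\liminf_{r\to\infty}\frac{T^{2r}(k,k)^{1/(2r)}}{(2r)^\beta}\geq\big(c(\zeta/(2e))^\beta\big)^\zeta\big(\kappa_M(1-\zeta)^\beta\big)^{1-\zeta}.
$$
As $M\to\infty$, both $\bar\gamma(0)$ and $\zeta$ tend to $0$, and the right hand side tends to $K_d$.
\end{proof}

Let $\Lambda_k(\theta)=-\alpha k+O(\theta)$ and $\psi_k(\theta)=h_k+\sum_{n\geq1}\theta^n\psi_{k,n}$ be the formal Rayleigh-Schr\"odinger series. They are determined by
\begin{equation}\label{eigen}
(H+\theta p)\psi_k(\theta)=\Lambda_k(\theta)\psi_k(\theta),
\end{equation}
where $\psi_{k,n}$, $n\geq1$, is a polynomial of degree at most $k+dn$ orthogonal to $h_k$. The \emph{type} of a formal series $f$ with coefficients $f_n$ is
$$
\tau(f)=\limsup_{n\to\infty}|f_n|^{1/n}/n^\beta .
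$$
The following result is proved in Appendix~\ref{app}.

\begin{proposition}\label{propBW}
If $d\geq3$, then $\tau(\Lambda_k)\geq K/\mu$ for all sufficiently large $k$.
\end{proposition}

\section{Decomposition into geometric modes}\label{modes}

The equation $\chi(z)=\alpha k$ has two roots, $r_k\in(0,\rho]$ and $\rho/r_k\geq1$. The sequence $(r_k)$ decreases strictly from $r_0=\rho$ to $0$. We write $\mathcal R=\{0\}\cup\{r_k,k\geq0\}$. Since $\chi'(r_k)\neq0$, there is a unique formal series $R_k(\eps)=r_k+O(\eps)$ such that
\begin{equation}\label{defR}
\chi(R_k)+\Lambda_k\big(\mu\eps(1-R_k)\big)=0 .
\end{equation}

\begin{proposition}\label{propmodes}
There are formal series $w_k(\eps)=O(\eps^{\lceil k/d\rceil})$ such that
\begin{equation}\label{decomp}
\sum_{n\geq0}\eps^nQ^{(n)}_j=\sum_{k\geq0}w_k(\eps)R_k(\eps)^j\qquad(j\geq1).
\end{equation}
Infinitely many of the series $w_k$ are nonzero.
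\end{proposition}

\begin{proof}
Let $\Psi_k=\psi_k(\mu\eps(1-R_k))=\sum_n\eps^n\Psi_{k,n}$. Then $\Psi_{k,0}=h_k$ and $\deg\Psi_{k,n}\leq k+dn$. By Equations~\eqref{eigen} and~\eqref{defR}, the sequence $q_j=R_k^j\Psi_k$ satisfies~\eqref{system}, except for the condition $q_0=1$. To meet this condition, we look for scalar series $\xi_k=\sum_n\xi_{k,n}\eps^n$ such that
\begin{equation}\label{one}
\sum_k\xi_k\Psi_k=1 .
\end{equation}
This means that $\sum_k\xi_{k,0}h_k=1$ and, for $n\geq1$,
$$
\sum_k\xi_{k,n}h_k=-\sum_{i<n}\sum_k\xi_{k,i}\Psi_{k,n-i}.
$$
These relations determine the $\xi_{k,n}$, and by induction $\xi_{k,n}=0$ for $k>dn$.

The series $\sum_k\xi_kR_k^j\Psi_k$ now solves~\eqref{system}. Each of its coefficients is a finite sum of terms $r_k^j$ multiplied by polynomials in $j$ and $y$. By uniqueness, this series is $\sum_n\eps^nq^{(n)}_j$. Averaging over the environment gives~\eqref{decomp} with $w_k=\xi_k\,\E[\Psi_k(X(0))]$.

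Take $k=dl$. By~\eqref{eigen}, the component of $\psi_{k,l}$ on $h_0$ is
$$
\prod_{i<l}\frac{J(di,di+d)}{\alpha d(i-l)}\neq0 ,
$$
because only one path of length at most $l$ joins $dl$ to $0$. As $\mu\eps(1-R_k)$ has a nonzero linear term, the series $\E[\Psi_{dl}(X(0))]$ is nonzero. It remains to show that $\xi_{dl}\neq0$ for infinitely many $l$.

Comparing the terms of highest degree in~\eqref{eigen}, we see that the coefficient of $y^{k+dn}$ in $\psi_{k,n}$ is $(k!)^{-1/2}(c_p/(\alpha d))^n/n!$. In $\Psi_{k,n}$, this coefficient is multiplied by $(\mu(1-r_k))^n$. Furthermore, a product $\xi_{k,i}\Psi_{k,n-i}$ can have degree $dn$ only if $k=di$. Extract the coefficient of $\eps^ny^{dn}$ in~\eqref{one}, multiply by $z^n$ and sum over $n$. We obtain the formal identity
$$
\sum_{l\geq0}\frac{\xi_{dl,l}}{\sqrt{(dl)!}}\,z^l\exp\Big(\frac{\mu c_p(1-r_{dl})}{\alpha d}\,z\Big)=1 .
$$
If the sum were finite, this would be an identity between entire functions, and the left hand side would tend to $0$ as $z\to-\infty$. This is impossible.
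\end{proof}

\section{Perturbation analysis at large orders}\label{large}

This section is devoted to the two theorems below. A subset of $\C$ is \emph{polar} if it has zero logarithmic capacity. Countable sets are polar. The exceptional sets below are Borel polar sets, and so have Hausdorff dimension zero.

\begin{theorem}\label{main}
Let $0<\rho<1$ and let $p$ be a real polynomial of degree $d\geq1$.
\begin{enumerate}
\item If $d\leq2$, the series $\sum_n\eps^nP^{(n)}$ has a positive radius of convergence in $\ell^1(\N)$.
\item If $d\geq3$, then $\limsup_n\|P^{(n)}\|_1^{1/n}/n^\beta=K$, where $K$ is defined in Equation~\eqref{defK}. More precisely,
$$
\limsup_{n\to\infty}\frac1{n^\beta}\Big|\sum_{j\geq0}P^{(n)}_ju^j\Big|^{1/n}=K
$$
for all $u$ in the closed unit disk outside a polar set.
\end{enumerate}
In the Hilbert space of~\cite{FGR}, the series of $g$ has a positive radius of convergence if and only if $d\leq2$.
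\end{theorem}

\begin{theorem}\label{mean}
Fix $\mu$, $\alpha$, $\sigma$, $m$ and a real polynomial $p$ of degree $d\geq3$. For all $\lambda\in(0,\mu)$ outside a polar set, the Taylor series in $\eps$ of $\E(L(0))$ and of $\P(L(0)=0)$ have types in $(0,K]$. In particular, they diverge for every $\eps\neq0$.
\end{theorem}

The proof of Theorem~\ref{main} has three steps.
\begin{enumerate}
\item We continue the function $f_n(z)=\sum_{j\geq1}Q^{(n)}_jz^{-j}$ to $\C\setminus\mathcal R$ and bound its growth there by the constant $K$.
\item We show that a bound on the type survives division and change of variable.
\item We deduce that a growth smaller than $K$ would contradict Proposition~\ref{propBW}.
\end{enumerate}

We shall use the following classical facts; see Ransford~\cite[Chapter~3]{Ransford}. The constant $-\infty$ is counted as subharmonic.
\begin{enumerate}
\item[(F1)] Let $(V_n)$ be subharmonic functions on a domain, locally uniformly bounded above, and let $V=\limsup V_n$. The upper semicontinuous regularization $V^*$ is subharmonic, and $V=V^*$ outside a polar set. If $V\leq M$ for a real $M$, then $\limsup_n\max_EV_n\leq M$ for every compact subset $E$ of the domain.
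\item[(F2)] A function which is subharmonic and bounded above on the complement in $\C$ of a closed polar set is constant.
\item[(F3)] A subharmonic function on a domain is either identically $-\infty$ or finite outside a polar set.
\end{enumerate}

\subsection{Upper bound in the complex plane}

\begin{proposition}\label{upper}
Let $d\geq3$. Then $\limsup_n\|Q^{(n)}\|_1^{1/n}/n^\beta\leq K$. Each $f_n$ extends analytically to $\C\setminus\mathcal R$, and $\limsup_n\max_E|f_n|^{1/n}/n^\beta\leq K$ for every compact set $E\subset\C\setminus\mathcal R$.
\end{proposition}

\begin{proof}
Fix $0<\eta<1-\rho$. Choose finitely many disjoint closed disks, of radii at most $\eta$ and centered at points of $\mathcal R$, whose interiors cover $\mathcal R$. Let $\Gamma$ be the union of their boundaries. Consider the sequences of the form
$$
v_j=\int_\Gamma z^{j-1}\,d\nu(z)\qquad(j\geq1),
$$
with $\nu$ a complex measure, and let $\|v\|_\Gamma$ be the infimum of the total variations of the measures representing $v$.

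Since $|1-z|\leq1+\eta$ on $\Gamma$, we have $\|D\|_\Gamma\leq\mu(1+\eta)$. Since $\Gamma$ is at a positive distance from $\mathcal R$, Cauchy's formula gives $\|(r_k^j)_j\|_\Gamma\leq Cr_k$ uniformly in $k$. In particular $\|\pi\|_\Gamma<\infty$. The function $\alpha k-\chi$ has no zero on $\Gamma$, and
$$
(G_kv)_j=\int_\Gamma\frac{z^j-r_k^j}{z(\alpha k-\chi(z))}\,d\nu(z).
$$
Indeed, the right hand side vanishes at $j=0$, decays geometrically, and is mapped to $v$ by $\alpha k-A$. Consequently
$$
\|G_k\|_\Gamma\leq \bar G_k\stackrel{\text{def.}}{=}(1+Cr_k)\max_\Gamma|\alpha k-\chi|^{-1},\qquad \bar G_k\sim\frac1{\alpha k}\quad(k\to\infty).
$$
By Equation~\eqref{Qn}, $\|Q^{(n)}\|_\Gamma\leq\|\pi\|_\Gamma T^n(0,0)$, where $T(k,k')=\mu(1+\eta)\bar G_k|J(k,k')|$. Lemmas~\ref{lemJ} and~\ref{lempath} then give
$$
\limsup_{n\to\infty}\|Q^{(n)}\|_\Gamma^{1/n}/n^\beta\leq(1+\eta)K .
$$
We have $\|Q^{(n)}\|_1\leq\|Q^{(n)}\|_\Gamma/(1-\rho-\eta)$. If $\nu$ represents $Q^{(n)}$, then $f_n(z)=\int_\Gamma(z-z')^{-1}d\nu(z')$. This formula continues $f_n$ to the exterior of the disks, where $|f_n(z)|\leq\|Q^{(n)}\|_\Gamma/\mathrm{dist}(z,\Gamma)$. Letting $\eta\to0$ completes the proof.
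\end{proof}

\subsection{Operations on divergent series}

\begin{lemma}\label{lemtype}
Let $d\geq3$ and $0\leq\kappa<\infty$. The series of type at most $\kappa$ form an algebra, which contains every quotient of two of its elements that is a power series. If $U$ and $F(\eps)=\Lambda(\eps U(\eps))$ both belong to this algebra and $U(0)\neq0$, then $\tau(\Lambda)\leq\kappa/|U(0)|$.
\end{lemma}

\begin{proof}
Fix $\kappa'>\kappa$. The seminorms $\mathcal N_n(f)=\sum_{i\leq n}|f_i|(\kappa'n^\beta)^{-i}$ are submultiplicative. If $\tau(f)\leq\kappa$, then $\mathcal N_n(f-f_0)\to0$ by dominated convergence. Conversely, if $\mathcal N_n(f)$ is bounded, then $\tau(f)\leq\kappa'$. Since $\kappa'$ is arbitrary, this settles sums and products.

If moreover $f_0\neq0$, the geometric series gives $\limsup_n\mathcal N_n(1/f)\leq1/|f_0|$. Division by a power of $\eps$ does not change the type, so quotients are settled as well.

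Finally, Lagrange's inversion formula says that the $n$th coefficient of $\Lambda$ is $n^{-1}[\eps^n]\,\eps F'(\eps)U(\eps)^{-n}$. Its modulus is at most $(\kappa'n^\beta)^n\mathcal N_n(F)\,\mathcal N_n(1/U)^n$. Hence $\tau(\Lambda)\leq\kappa'/|U(0)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Let first $d\leq2$, and fix $s\in(\rho,\sqrt\rho)$. We have $|J(k,k')|\leq C(k+1)$ by Lemma~\ref{lemJ}. Equations~\eqref{Gk} and~\eqref{rec} then give $\|q^{(n,k)}\|_{(s)}\leq C^n$ for all $k$. Since only the indices $k\leq dn$ occur, both $\|P^{(n)}\|_1$ and the norm of the $n$th coefficient $g^{(n)}$ of $g$ grow at most geometrically.

Let now $d\geq3$. The functions
$$
V_n=\frac1n\log|f_n|-\beta\log n
$$
are subharmonic on $\C\setminus\mathcal R$. By Proposition~\ref{upper}, they are locally uniformly bounded above and $V=\limsup V_n\leq\log K$. The set $\mathcal R$ is closed and countable. By (F1) and (F2), $V^*$ is therefore a constant $\log\kappa$, with $0\leq\kappa\leq K$, and
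\begin{equation}\label{hartogs}
\limsup_{n\to\infty}\max_E|f_n|^{1/n}/n^\beta\leq\kappa
\end{equation}
for every compact set $E\subset\C\setminus\mathcal R$.

We claim that $\kappa=K$. By Equation~\eqref{decomp},
$$
\sum_n\eps^nf_n(z)=\sum_k\frac{w_k(\eps)R_k(\eps)}{z-R_k(\eps)} .
$$
At each order in $\eps$, the right hand side is a finite sum, whose $k$th term is a rational function of $z$ with no pole other than $r_k$. Integration over a small circle around $r_k$ thus gives
$$
\sum_n\frac{\eps^n}{2\pi\mathrm i}\oint z^{j-1}f_n(z)\,dz=w_kR_k^j\qquad(j=1,2).
$$
By~\eqref{hartogs}, the series $w_kR_k$ and $w_kR_k^2$ have type at most $\kappa$.

Suppose that $w_k\neq0$. By Lemma~\ref{lemtype}, their quotient $R_k$ has type at most $\kappa$, and so do $U=\mu(1-R_k)$ and $F=-\chi(R_k)$. Equation~\eqref{defR} says that $F(\eps)=\Lambda_k(\eps U(\eps))$. The same lemma gives
$$
\tau(\Lambda_k)\leq\frac{\kappa}{\mu(1-r_k)} .
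$$
By Propositions~\ref{propBW} and~\ref{propmodes}, it follows that $\kappa\geq(1-r_k)K$ for infinitely many $k$. Since $r_k\to0$, the claim is proved.

By (F1), $V=\log K$ outside a polar set. For $n\geq1$ and $0<|u|\leq1$,
$$
\sum_{j\geq0}P^{(n)}_ju^j=(1-1/u)f_n(1/u),
$$
and inversion preserves polar sets. This proves the statement on generating functions. The modulus of the left hand side is at most $\|P^{(n)}\|_1$, and $\|P^{(n)}\|_1\leq2\|Q^{(n)}\|_1$. Together with Proposition~\ref{upper}, this gives Equation~\eqref{defK}. Finally, $\|g^{(n)}\|\geq\sqrt{1-\rho}\,\|P^{(n)}\|_1$ by the Cauchy-Schwarz inequality, so the series of $g$ diverges too.\qed

\subsection{Proof of Theorem~\ref{mean}}
By the proof of Proposition~\ref{taylor}, the Taylor coefficients of $\P(L(0)>0)$ and $\E(L(0))$ are $Q^{(n)}_1$ and $\sum_{j\geq1}Q^{(n)}_j$. Both series have type at most $K$ by Proposition~\ref{upper}. Let $F_n(\lambda)$ be either of these coefficients divided by $\rho$.

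Fix $0<s<1$ and let $\Omega_s$ be the set of $\lambda\in\C$ for which
$$
\delta_s(\lambda)=\mathrm{Re}\,\lambda+\mu-|\lambda|/s-\mu s>0 .
$$
This set is open and convex, contains $[0,\mu s)$, and is contained in $\{|\lambda|<\mu s\}$. On $\Omega_s$, the vector $\pi/\rho=(\rho^{j-1})$ and the operators $G_k$ are analytic in $\lambda$, with $\|G_k\|_{(s)}\leq1/(\alpha k+\delta_s(\lambda))$. Equation~\eqref{Qn} thus extends $F_n$ analytically to $\Omega_s$. It involves at most $(2d+1)^n$ paths, none of which exceeds $dn$. Hence $|F_n|\leq(Cn^\beta)^n$ for $n\geq1$, locally uniformly in $\Omega_s$.

At $\lambda=0$, the vector $\pi/\rho=(1,0,0,\dots)$ is an eigenvector of $D$ and of $-A$ with eigenvalue $\mu$. In both cases, $F_n(0)=T^n(0,0)$ for the real symmetric matrix
$$
T(k,k')=\frac{\mu J(k,k')}{\sqrt{(\alpha k+\mu)(\alpha k'+\mu)}} .
$$
Only one path of length $n$ joins $0$ to $dn$, so $F_{2n}(0)\geq T^n(0,dn)^2\geq(c^n\,n!^\beta)^2$. The function $\limsup_n(n^{-1}\log|F_n|-\beta\log n)$ is therefore finite at $0$. By (F1) and (F3), it is finite on $\Omega_s$ outside a Borel polar set. We conclude by letting $s\to1$ along a sequence, a countable union of such sets being polar.\qed

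\section{Concluding remarks}\label{conclusion}

The reduced service rate approximation remains valid at first order for every polynomial, since Equation~\eqref{Qn} gives $Q^{(1)}_j=j\rho^j\,\E[p(X(0))]$. What fails from degree three on is the control of the error by the sum of the remaining terms. Theorem~\ref{main} also limits any substitute for that method. Suppose that, for constants $C$ and $K'$,
$$
\Big\|P_\eps-\sum_{i<n}\eps^iP^{(i)}\Big\|_1\leq C(K'n^\beta\eps)^n
$$
for every $n\geq1$ and all $\eps$ small enough (depending on $n$). Dividing by $\eps^n$ and letting $\eps\to0$ shows that $K'\geq K$.

Three questions are left open. We have not shown that the upper limit in Equation~\eqref{defK} is a limit along the even integers; the odd coefficients vanish when $p$ is odd in $x-m$. We do not know whether the exceptional set of loads in Theorem~\ref{mean} is empty. Nor do we know whether the type of the series of the mean queue length is exactly $K$.

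\appendix

\section{Proof of Proposition~\ref{propBW}}\label{app}

Fix $k$ so large that $J(\ell,\ell')\geq0$ for all $\ell,\ell'\geq k$, which is possible by Lemma~\ref{lemJ}. Constants may now depend on $k$. We show that the even coefficients of $\Lambda_k$ are dominated by the paths that stay above $k$. That one long piece dominates is a familiar feature of factorially divergent series; see E.~A.~Bender~\cite{Bender}.

\subsection*{Expansion over paths}
Write $\Lambda_k=-\alpha k+E(\theta)$ with $E=\sum_{n\geq1}E_n\theta^n$. By Equation~\eqref{eigen}, the Hermite components of $\psi=\psi_k(\theta)$ satisfy $E=\theta(J\psi)(k)$ and $\psi(\ell)=\theta(J\psi)(\ell)/(\alpha(\ell-k)+E)$ for $\ell\neq k$. Iteration gives $E=\Phi(\theta,E)$, where
$$
\Phi(\theta,z)=\sum_{n\geq1}\theta^n\sum_\gamma J(\gamma)\prod_{0<i<n}\frac1{\alpha(\gamma_i-k)+z}
$$
and $\gamma$ runs over the paths of length $n$ from $k$ to $k$ which avoid $k$ in between. By Lagrange's formula,
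$$
E=\sum_{v\geq1}\frac1v[z^{v-1}]\Phi(\theta,z)^v .
$$
Thus $E_n$ is a sum over all paths of length $n$ from $k$ to $k$, with $v$ the number of returns to $k$.

Call such a path \emph{good} if $\gamma_i>k$ for $0<i<n$, and \emph{bad} otherwise. Write $E_n=E_n^{\mathrm{good}}+E_n^{\mathrm{bad}}$ accordingly. Each good path has a nonnegative contribution. Let $0<\delta\leq1/2$. By Cauchy's estimate on $|z|=\alpha\delta$, the contribution of any path has modulus at most
\begin{equation}\label{majorant}
|J(\gamma)|\prod_{0<i<n}\frac1{\alpha\,\big||\gamma_i-k|-\delta\big|} .
\end{equation}

\subsection*{Paths at high levels}
Let $N=k+dl$, where the large integer $l$ is chosen below. For $0\leq\delta\leq1/2$, define
$$
T_\delta(\ell,\ell')=\frac{J(\ell,\ell')}{\alpha\sqrt{(\ell-k-\delta)(\ell'-k-\delta)}}\qquad(\ell,\ell'>N),
$$
all other entries being zero. Put $t_n=T_0^n(N+d,N+d)$ for even $n$, and $t_n=\sqrt{t_{n-1}t_{n+1}}$ for odd $n$. By Lemma~\ref{lempath},
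\begin{equation}\label{tn}
t_n^{1/n}/n^\beta\to K/\mu .
\end{equation}
As $T_\delta$ is symmetric, the Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
T_\delta^{n+n'}(\ell,\ell')^2\leq T_\delta^{2n}(\ell,\ell)\,T_\delta^{2n'}(\ell',\ell').
\end{equation}
In particular, $(t_n)$ is log-convex. Since $t_0=1$, we have $t_n^{1/n}\leq t_{n+1}/t_n\leq(t_{2n}/t_n)^{1/n}$, and so
\begin{equation}\label{ratio}
cn^\beta\leq t_{n+1}/t_n\leq Cn^\beta\qquad(n\geq1).
\end{equation}
Set $B_n=(n+1)^{\beta/2}t_n$. We claim that $l$ and then $\delta>0$ can be chosen so that
\begin{equation}\label{claim}
T^n_\delta(\ell,\ell')\leq CB_n\qquad(n\geq0,\ N<\ell,\ell'\leq N+d).
\end{equation}

To prove this, we shift paths upwards, four steps at a time. Call a step $i$ \emph{minor} if it is not major and $J(\cdot,\cdot+i)$ is not identically zero. The entry $T_0^4(\ell,\ell')$ is a sum over the set $\mathcal S$ of sequences of four major or minor steps which lead from $\ell$ to $\ell'$ and stay above $N$. If $\mathcal S$ is not empty, it contains a sequence with at least three major steps. Indeed, the sum of two minor steps is even and of modulus less than $2d$, so it is also the sum of two major steps. After such replacements, arranging the steps in decreasing order gives a path that never goes below $\ell\wedge\ell'$.

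Let $\Sigma_{\mathcal S}(x)$ be the total weight of the sequences of $\mathcal S$ when they are started from a large level $x$. By Lemma~\ref{lemJ}, a major step has weight of order $x^\beta$ and a minor step has weight of order at least $x^{-1}$. More precisely, $\Sigma_{\mathcal S}(x)=x^\nu F(x^{-1/2})$, where $F$ is analytic near $0$, $F(0)>0$ and $\nu\geq3\beta-1\geq1/2$. Hence $\Sigma_{\mathcal S}(x+1)\geq(1+1/(3x))\Sigma_{\mathcal S}(x)$ for large $x$. The sets $\mathcal S$ range over a finite family which does not depend on $N$, and neither do the functions $\Sigma_{\mathcal S}$. We can therefore fix $l$ so that
\begin{equation}\label{shift}
T_0^4(\ell+1,\ell'+1)\geq\Big(1+\frac1{3\ell}\Big)T_0^4(\ell,\ell')\qquad(\ell,\ell'>N).
\end{equation}

On the other hand, $T_\delta^4(\ell,\ell')\leq(1+C\delta/\ell)T_0^4(\ell,\ell')$ with $C$ independent of $\delta$. We fix $\delta>0$ small enough to have
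$$
T_\delta^4(\ell,\ell')\leq T_0^4(\ell,\ell')^{3/4}\,T_0^4(\ell+1,\ell'+1)^{1/4}\qquad(\ell,\ell'>N).
$$
Let $n$ be a multiple of $4$. By~\eqref{shift}, $T_0^n(\ell,\ell)$ is nondecreasing in $\ell>N$. Adding one step at each end of a path shows that $T_0^n(N+2d,N+2d)\leq Ct_{n+2}$. For $N<\ell\leq N+d$, H\"older's inequality and~\eqref{ratio} then give
$$
T^n_\delta(\ell,\ell)\leq T_0^n(\ell,\ell)^{3/4}\,T_0^n(\ell+1,\ell+1)^{1/4}\leq Ct_n^{3/4}t_{n+2}^{1/4}\leq CB_n .
$$
By~\eqref{ratio}, $B_{n-i}B_{n+i}\leq CB_n^2$ for $i=1,2$. Inequality~\eqref{CS} thus extends the bound first to the diagonal entries for all even $n$, and then to all $n$, $\ell$ and $\ell'$. This proves~\eqref{claim}.

We also have
\begin{equation}\label{conv}
\sum_{i=0}^nB_iB_{n-i}\leq CB_n .
\end{equation}
Indeed, by log-convexity and~\eqref{ratio}, each term with $3\leq i\leq n-3$ is at most $(n+1)^\beta t_3t_{n-3}\leq Cn^{-2\beta}t_n\leq Ct_n/n$. The remaining terms, six at most, are $O(B_n)$.

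\subsection*{Comparison of good and bad paths}
Let $n$ be even and large. Consider the good paths which climb from $k$ to $N+d$ in $l+1$ steps, remain above $N$, and descend from $N+d$ to $k$ in the last $l+1$ steps. They give
$$
E_n^{\mathrm{good}}\geq c\,t_{n-2l-2}.
$$

Call a step of a path \emph{low} if at least one of its endpoints is at most $N$. A path from $k$ to $k$ which exceeds $N$ makes at least $l+1$ low steps up to its first visit above $N$, and at least $l+1$ after its last one. Suppose that it has exactly $2l+2$ low steps. Then $\gamma_{l+1}>N$, whence $\gamma_i>k+d(i-1)\geq k$ for $1\leq i\leq l$. The same holds at the other end, so the path is good. A path which does not exceed $N$ has $n$ low steps. Every bad path therefore has $r\geq2l+3$ low steps.

The endpoints of the low steps lie in $[0,N+d]$, so the list of these $r$ steps can be chosen in at most $C^r$ ways. Between two consecutive low steps, there is either no step or a stretch above $N$ with endpoints in $(N,N+d]$. In~\eqref{majorant}, each low step and each point not exceeding $N$ contributes a bounded factor. By~\eqref{claim}, the stretches of length $i$ with given endpoints contribute at most $CB_i$ in total. The lengths of the stretches add up to $n-r$. Repeated use of~\eqref{conv} yields
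$$
|E_n^{\mathrm{bad}}|\leq\sum_{r=2l+3}^nC^rB_{n-r}=O(B_{n-2l-3})=O(n^{-\beta/2}\,t_{n-2l-2}),
$$
where we have used $B_{i-1}/B_i\to0$ and then~\eqref{ratio}. Thus $E_n\geq c\,t_{n-2l-2}$ for all large even $n$, and Equation~\eqref{tn} gives $\tau(\Lambda_k)\geq K/\mu$.\qed

\end{document}
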